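# A short proof of the regret bound for robust randomised optimisation with k nearest neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimisation we look for a point at which an unknown function stays large under every perturbation of a given radius. Reeve and Kabán showed that a max-min rule built on $k$-nearest neighbour regression, given $n$ noisy evaluations at random points and a suitable $k$, has robust regret of order $(\log(n/\delta)/n)^{\lambda/(2\lambda+1)}$ with probability at least $1-\delta$. Their theorem assumes sub-Gaussian noise, a geodesic metric space, and a measure smoothness condition with exponent $\lambda$ that is uniform over the perturbation radius. We give a short, self-contained proof under the same assumptions, with smaller constants. The key step is a midpoint argument which shows that smoothness survives locally when the measure is restricted to a perturbation ball.

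## 1. Introduction

The conditions under which a model is tuned seldom match those under which it is deployed. It is therefore sensible to prefer a configuration whose whole neighbourhood performs well. Bogunovic et al. [1] express this by scoring a point with the worst value of the objective $f$ within distance $\epsilon$.

Reeve and Kabán [8] studied this problem when $f$ is observed with noise at independent random points. Their rule estimates $f$ at each sample point by $k$-nearest neighbour regression. It then scores each sample point by the lowest estimate within distance $\epsilon$, and returns the point with the best score. Their main result [8, Theorem 5.1] is a high probability bound on the robust regret of this rule.

The hard step is to show that the sample points *inside* an $\epsilon$-ball nearly attain the infimum of $f$ over that ball. A near-minimiser $y$ may lie on the boundary, with all its nearest neighbours outside. The proof in [8] slides the centre of an auxiliary ball along a geodesic until the measures of the open and closed balls bracket a prescribed value. The existence of such a position rests on an appendix establishing the one-sided continuity of these two measures along the geodesic.

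We avoid this construction by looking directly at the sample point in the $\epsilon$-ball which is closest to $y$, at distance $r$ say. The part of the $\epsilon$-ball at distance less than $r$ from $y$ holds no data, so its measure is small. It also contains a ball of radius $r/2$, and the smoothness assumption lets this one ball control both halves of the path from $y$ to the sample point.

**Contributions:**

- Under the smoothness and geodesic assumptions of [8], we show that a local form of measure smoothness holds for the measure restricted to an $\epsilon$-ball, with twice the constant (Lemma 4.1).
- Adding their noise assumption, we deduce [8, Theorem 5.1] for the same rule and the same range of $k$ (Theorem 4.1). The constant $7$ improves to $5$, and $\log(12n/\delta)$ to $\log(4n/\delta)$. The only results quoted are the binomial and sub-Gaussian tail bounds.

**Related work:** The closest work is [8], which contains the only earlier proof of the theorem known to us. We keep two of its ingredients and prove both in full: the smoothness of the robust objective (our Lemma 4.2 is their Lemma 5.4), and the closing comparison between the selected point and a near-optimal sample point. The minimax lower bound in [8] is a separate result, which we do not revisit.

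Measure smoothness is due to Chaudhuri and Dasgupta [2]. Our Lemma 3.1 is their Chernoff argument for nearest neighbour balls, also used in [7], applied to a restricted measure. Inscribing a ball in the intersection of two balls is a familiar device in analysis on geodesic spaces, where it is used with doubling measures; see Kinnunen et al. [3, Lemma 2.5]. Our contribution is to combine this device with a midpoint and the smoothness assumption of [8].

Other work on robustness concerns different models. Ma, Chen and Scarlett [4] treat batched robust optimisation in the kernel setting of [1]. Peng and Yang [6] study regression with adversarially perturbed inputs by means of supremum norm estimates, which we do not need.

**Outline:** Section 2 fixes the model. Section 3 defines the regression estimate and proves a sampling lemma. Section 4 states and proves the regret bound, and Section 5 compares the argument with the original.

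## 2. A statistical model for robust optimisation

We work in the setting of [8]. Let $(\mathcal X,\rho)$ be a metric space, with open balls $B_r(x)$ and closed balls $\overline B_r(x)$, and write $[n]=\{1,\dots,n\}$. The data $(X_i,Y_i)$, $i\in[n]$, are independent copies of a pair $(X,Y)$ in $\mathcal X\times\mathbb R$. The law of $X$ is $\mu$, and the objective is $f(x)=\mathbb E[Y\mid X=x]\in[0,1]$. For a fixed radius $\epsilon\ge 0$, the robust objective and the robust regret are

$$
f^\epsilon(x):=\inf_{z\in\overline B_\epsilon(x)}f(z),\qquad
R^\epsilon_f(x):=\sup_{z\in\mathcal X}f^\epsilon(z)-f^\epsilon(x).
$$

As in [8], the metric, these functions and the estimators below are understood to be measurable. The three assumptions are those of [8].

**Assumption 2.1 (Noise assumption).** There is $\sigma\geq 0$ such that $\mathbb E[e^{t(Y-f(X))}\mid X=x]\le e^{\sigma^2t^2/2}$ for every $x\in\mathcal X$ and $t\in\mathbb R$.

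**Assumption 2.2 (Measure smoothness assumption).** There are $\lambda,\omega>0$ such that, whenever $x_0,x_1,z\in\mathcal X$ and $\rho(x_0,z)\le\epsilon$,

$$
|f(x_0)-f(x_1)|\le\omega\cdot\mu\big(B_{\rho(x_0,x_1)}(z)\big)^\lambda .
$$

**Assumption 2.3 (Geodesic assumption).** Any two points $x_0,x_1\in\mathcal X$ are the endpoints $\gamma(0),\gamma(1)$ of a $\rho(x_0,x_1)$-Lipschitz path $\gamma:[0,1]\to\mathcal X$.

We use Assumption 2.3 only in the following form. For $0\le t\le\rho(x_0,x_1)$ there is a point $w$ with

$$
\rho(x_0,w)=t,\qquad \rho(w,x_1)=\rho(x_0,x_1)-t .
$$

This is trivial if $x_0=x_1$. Otherwise take $w=\gamma(t/\rho(x_0,x_1))$: the Lipschitz property gives both relations with "$\le$", and the triangle inequality forces equality. We say that $w$ lies *at distance $t$ from $x_0$ towards $x_1$*.

## 3. The k nearest neighbour method

For $x\in\mathcal X$, let $N_k(x)\subseteq[n]$ index the $k$ sample points closest to $x$, with ties broken without reference to the responses. The regression estimate is

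$$
\hat f_{n,k}(x):=\frac1k\sum_{j\in N_k(x)}Y_j .
$$

From now on $\delta\in(0,1)$, and $n,k$ are positive integers in the range used in [8, Theorem 5.1], namely

$$
4\log(6n/\delta)+1\le k\le n/2. \tag{3.1}
$$

**Lemma 3.1.** *Suppose (3.1) holds, and fix $i\in[n]$, $y\in\mathcal X$ and a measurable set $K\subseteq\mathcal X$. With probability at least $1-\delta/(6n)$, every set $K\cap B_r(y)$, $r\ge0$, which contains $X_j$ for fewer than $k$ indices $j\ne i$ has measure less than $2k/n$.*

*Proof.* Consider those sets $K\cap B_r(y)$ which have measure at least $2k/n$. If there are none, there is nothing to prove. Otherwise let $A$ be their intersection. The sets are nested in $r$, so $A$ is the intersection of a non-increasing sequence of them, and $\mu(A)\ge 2k/n$.

It suffices that $S:=\#\{j\ne i:X_j\in A\}$ be at least $k$. This variable is binomial with mean $m\ge 2k(n-1)/n\ge2(k-1)$. The Chernoff bound $\mathbb P[S\le m/2]\le e^{-m/8}$ [5, Theorem 4.5] gives

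$$
\mathbb P[S\le k-1]\le e^{-(k-1)/4}\le\frac{\delta}{6n}. \qquad\square
$$

The event in Lemma 3.1 does not involve $X_i$. We may therefore apply the lemma conditionally on $X_i=x$, with $y$ and $K$ depending on $x$.

## 4. Robust optimisation with k-NN

The rule of Reeve and Kabán gives $X_i$ the score

$$
F_i:=\min\big\{\hat f_{n,k}(X_j): j\in[n],\ X_j\in\overline B_\epsilon(X_i)\big\}
$$

and returns a sample point $x^\epsilon_k(n)$ of largest score.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 2.3, let $\delta\in(0,1)$ and let $n,k$ satisfy (3.1). Then, with probability at least $1-\delta$,*

$$
R^\epsilon_f\big(x^\epsilon_k(n)\big)\le 2\sigma\sqrt{\frac{2\log(4n/\delta)}{k}}+5\omega\cdot\Big(\frac{2k}{n}\Big)^\lambda .
$$

*If moreover $k=\Theta\big((\log(n/\delta))^{1/(2\lambda+1)}\, n^{2\lambda/(2\lambda+1)}\big)$, the right-hand side is $O\big((\log(n/\delta)/n)^{\lambda/(2\lambda+1)}\big)$.*

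The proof uses two deterministic inequalities. The first bounds the variation of $f$ near a point of an $\epsilon$-ball using only the mass inside that ball.

**Lemma 4.1.** *Under Assumptions 2.2 and 2.3, let $x,y,v\in\mathcal X$ satisfy $r:=\rho(y,v)\le\rho(y,x)\le\epsilon$. Then*

$$
|f(v)-f(y)|\le2\omega\cdot\mu\big(\overline B_\epsilon(x)\cap B_r(y)\big)^\lambda .
$$

*Proof.* Take $z$ at distance $r/2$ from $y$ towards $x$, and $w$ at distance $r/2$ from $y$ towards $v$. Since $\rho(z,y)=r/2$ and $\rho(z,x)\le\epsilon-r/2$,

$$
B_{r/2}(z)\subseteq\overline B_\epsilon(x)\cap B_r(y).
$$

Both $y$ and $v$ are at distance $r/2$ from $w$, and $\rho(w,z)\le r\le\epsilon$. So Assumption 2.2 with $x_0=w$ bounds each of $|f(w)-f(y)|$ and $|f(w)-f(v)|$ by $\omega\cdot\mu(B_{r/2}(z))^\lambda$. Add the two bounds. $\square$

The second inequality is [8, Lemma 5.4], and the argument is theirs.

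**Lemma 4.2.** *Under Assumptions 2.2 and 2.3, all $x,v\in\mathcal X$ satisfy*

$$
f^\epsilon(x)\le f^\epsilon(v)+\omega\cdot\mu\big(B_{\rho(x,v)}(x)\big)^\lambda .
$$

*Proof.* Given $u\in\overline B_\epsilon(v)$, take $w$ at distance $\min\{\epsilon,\rho(x,u)\}$ from $x$ towards $u$. Then $\rho(x,w)\le\epsilon$ and $\rho(w,u)=\max\{0,\rho(x,u)-\epsilon\}\le\rho(x,v)$. Assumption 2.2 with $(x_0,x_1,z)=(w,u,x)$ gives

$$
f^\epsilon(x)\le f(w)\le f(u)+\omega\cdot\mu\big(B_{\rho(x,v)}(x)\big)^\lambda .
$$

Take the infimum over $u$. $\square$

*Proof of Theorem 4.1.* Fix $\zeta>0$ and put

$$
\eta:=\omega\cdot\Big(\frac{2k}{n}\Big)^\lambda,\qquad s:=\sigma\sqrt{\frac{2\log(4n/\delta)}{k}},\qquad M:=\sup_{z\in\mathcal X}f^\epsilon(z).
$$

Each of the next three statements follows from one application of Lemma 3.1, and so fails with probability at most $\delta/(6n)$. In (a) and (b), the index $i\in[n]$ is fixed and we argue conditionally on $X_i=x$.

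**(a)** *Every $j\in N_k(X_i)$ satisfies $|f(X_j)-f(X_i)|\le\eta$.*

Apply Lemma 3.1 with $K=\mathcal X$ and $y=x$. For $j\in N_k(x)$ the open ball $B_{\rho(x,X_j)}(x)$ holds fewer than $k$ sample points, so its measure is less than $2k/n$. Now use Assumption 2.2 with $x_0=z=x$.

**(b)** *Some $X_j\in\overline B_\epsilon(X_i)$ satisfies $f(X_j)\le f^\epsilon(X_i)+2\eta+\zeta$.*

Apply Lemma 3.1 with $K=\overline B_\epsilon(x)$ and a point $y\in K$ such that $f(y)\le f^\epsilon(x)+\zeta$. Let $X_j$ be closest to $y$ among the sample points in $K$. As $x$ is one of these points, $r:=\rho(y,X_j)\le\rho(y,x)\le\epsilon$. The set $K\cap B_r(y)$ holds no sample point, so its measure is less than $2k/n$. Now use Lemma 4.1 with $v=X_j$.

**(c)** *Some $X_a$ satisfies $f^\epsilon(X_a)\ge M-\eta-\zeta$.*

Apply Lemma 3.1 with $i=1$, $K=\mathcal X$ and a point $y$ such that $f^\epsilon(y)\ge M-\zeta$. Let $X_a$ be a sample point closest to $y$. The ball $B_{\rho(y,X_a)}(y)$ holds no sample point, so its measure is less than $2k/n$. Now use Lemma 4.2 with $(x,v)=(y,X_a)$.

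We turn to the noise. Given $X_1,\dots,X_n$, the variable

$$
W_i:=\frac1k\sum_{j\in N_k(X_i)}\big(Y_j-f(X_j)\big)
$$

is an average of $k$ independent variables, each sub-Gaussian as in Assumption 2.1. Such an average satisfies Hoeffding's bound $\mathbb P\big[|W_i|>\sigma\sqrt{2t/k}\big]\le2e^{-t}$ for $t>0$. Hence $\mathbb P[|W_i|>s]\le\delta/(2n)$.

Since $(2n+1)\cdot\delta/(6n)+n\cdot\delta/(2n)\le\delta$, with probability at least $1-\delta$ we have (c), together with (a), (b) and $|W_i|\le s$ for every $i$. On this event (a) gives $|\hat f_{n,k}(X_j)-f(X_j)|\le s+\eta$ for all $j$. By the definition of $f^\epsilon$ on the left, and by (b) on the right,

$$
f^\epsilon(X_i)-s-\eta\ \le\ F_i\ \le\ f^\epsilon(X_i)+s+3\eta+\zeta\qquad\text{for all } i\in[n].
$$

The selected point has score at least $F_a$, so

$$
f^\epsilon\big(x^\epsilon_k(n)\big)\ \ge\ F_a-s-3\eta-\zeta\ \ge\ f^\epsilon(X_a)-2s-4\eta-\zeta\ \ge\ M-2s-5\eta-2\zeta .
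$$

Thus $\mathbb P\big[R^\epsilon_f(x^\epsilon_k(n))\le2s+5\eta+2\zeta\big]\ge1-\delta$ for every $\zeta>0$, and the first claim follows as $\zeta\downarrow0$. For the stated choice of $k$, both $s$ and $\eta$ are $O\big((\log(n/\delta)/n)^{\lambda/(2\lambda+1)}\big)$, which gives the second. $\square$

## 5. Discussion

The simplification comes from the freedom to move the centre $z$ in Assumption 2.2. Reeve and Kabán already need this freedom for the smoothness of $f^\epsilon$. When locating a sample point of low value, however, they use the assumption only with $z=x_0$, and so construct a ball of prescribed measure in a prescribed position [8, Lemmas 5.1 and 5.2, Appendix B].

Lemma 4.1 uses the freedom in this step as well. The data then determine the radius, and two explicit points replace the construction. There is no intermediate value argument, no continuity of measures along a geodesic, and no separate case for a centre whose value is already close to the infimum.

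The hard step thereby becomes an ordinary nearest neighbour estimate inside a ball. One sampling lemma covers it together with the regression bias and the search for a near-optimal sample point. It replaces the separate one-neighbour and $k$-neighbour estimates of [8, Lemma 4.1, Lemma 5.3, Lemma A.1 and Corollary A.1].
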